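\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\hN}{{\hat N}}
\newcommand{\hn}{{\hat n}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xn}{x_{1:n}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{Recovering Information Gain from Pseudo-Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a pseudo-count reveals about the information an agent gains from a state. Bellemare et al.\ (2016) proved that the inverse pseudo-count of a mixture model bounds its information gain from above. We prove a sharp converse for mixtures with a log-concave prior and log-concave likelihoods. It holds after every sequence of states and depends on neither the dimension of the model nor the size of the state space. We determine exactly which information gains are compatible with a given pseudo-count and pseudo-count total, and show that the converse fails under any weaker power concavity. For arbitrary discrete priors we find the worst-case cumulative prediction gain up to universal constants. Finally, we use the converse to bound the Bayesian regret of pseudo-count bonuses in a non-tabular class of Markov decision processes.
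\end{abstract}

\section{Introduction}

An exploring agent needs a measure of how unfamiliar a state is. In a small domain it can count its visits. In a large one it may instead ask how far the state would move its beliefs, a quantity known as \emph{information gain}. \citet{bellemare16} linked the two by extracting a \emph{pseudo-count} $\hN_n(x)$ from a density model. Their main theorem states that, for a mixture of learning-positive models,
\begin{equation}\label{eq:source}
\IG_n(x) \le \PG_n(x) \le \hN_n(x)^{-1} \qquad \text{and} \qquad \PG_n(x) \le \hN_n(x)^{-1/2}.
\end{equation}
Here $\IG_n(x)$ is the information gain, and the \emph{prediction gain} $\PG_n(x)$ is the rise in the log-probability of $x$ caused by observing it.

These inequalities say that familiar states are uninformative. They leave open whether unfamiliar states are informative, although this is the direction that justifies paying an agent to visit them. Without it, an agent might collect large bonuses while learning almost nothing. The closest converse we know of follows from a recent inequality of \citet{fernandez25}, and requires the current posterior to be exactly Gaussian. Over a discrete state space, a single observation typically destroys that property.

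In this paper we supply the missing direction. For every mixture whose prior and likelihoods are log-concave, we show that
\begin{equation*}
b - \log(1+b) \le \IG_n(x) \le -\log(1-b^2), \qquad \text{where } b^2 = \frac{1-\xi_n(x)}{\hN_n(x)+1}
\end{equation*}
and $\xi_n(x)$ is the probability the mixture assigns to $x$. Both bounds are sharp. Two predictions of the model therefore determine its information gain, capped at one nat, to within a universal constant factor.

The converse needs an assumption that \eqref{eq:source} does not, and we show that this is unavoidable. Over a class of $M$ arbitrary models, the total prediction gain can be of order $\sqrt M$ while the total information gain is at most $\log M$. We end with an application. Bellemare et al.\ anticipated that pseudo-counts would yield guarantees beyond the tabular case, and we obtain such a guarantee for linear mixture Markov decision processes (MDPs).

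\section{Notation}

Let $\cX$ be a countable set of states and $\{\rho^\theta : \theta \in \Theta\}$ a measurable family of distributions over $\cX$. A prior $w_0$ on $\Theta$ and a sequence $\xn$ define a posterior and a \emph{mixture} prediction,
\begin{equation*}
w_n(d\theta) \propto w_0(d\theta) \prod_{i=1}^n \rho^\theta(x_i), \qquad \xi_n(x) := \int \rho^\theta(x)\, w_n(d\theta).
\end{equation*}
We only consider sequences and states to which the mixture gives positive probability. Write $w'_n$ for the posterior after $\xn x$, and $\xi'_n(x)$ for the resulting prediction of $x$, called its \emph{recoding probability}. The two gains are
\begin{equation*}
\IG_n(x) := \KL(w'_n \,\|\, w_n), \qquad \PG_n(x) := \log \xi'_n(x) - \log \xi_n(x).
\end{equation*}
The pseudo-count $\hN_n(x)$ and its total $\hn$ solve $\xi_n(x) = \hN_n(x)/\hn$ and $\xi'_n(x) = (\hN_n(x)+1)/(\hn+1)$. Thus
\begin{equation}\label{eq:count}
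\hN_n(x) = \frac{\xi_n(x)(1-\xi'_n(x))}{\xi'_n(x)-\xi_n(x)},
\end{equation}
read as $\infty$ when the denominator vanishes. Bellemare et al.\ also allow each $\rho^\theta$ to adapt to the sequence, and call it \emph{learning-positive} if its own prediction gain is nonnegative. Our models are fixed except in Corollary~\ref{cor:robust}(b).

\section{From Counts to Information}

\subsection{The Width of a State}

Our results are simplest in terms of a normalized version of the usual count-based bonus. We define the \emph{width} of $x$ by
\begin{equation}\label{eq:width}
b_n(x) := \sqrt{\frac{1-\xi_n(x)}{\hN_n(x)+1}} = \sqrt{1 - \frac{\xi_n(x)}{\xi'_n(x)}} = \sqrt{1-e^{-\PG_n(x)}} \in [0,1),
\end{equation}
where the equalities follow from \eqref{eq:count}. In a large state space $\xi_n(x)$ is usually negligible, and the width is then essentially $(\hN_n(x)+1)^{-1/2}$.

A wide state need not be informative. Consider two models with prior weights $1-\delta^3$ and $\delta^3$, which give $x$ the probabilities $\delta^2/2$ and $1/2$. As $\delta \to 0$,
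\begin{equation*}
\hN_0(x) \sim \delta \qquad \text{but} \qquad \IG_0(x) \sim 2\delta\log(1/\delta) \to 0.
\end{equation*}
After $x$ is seen, the second model dominates the recoding probability while holding almost none of the posterior. Hence the hypotheses of \eqref{eq:source} admit no converse.

\subsection{Log-Concave Mixtures}

We exclude such isolated models through a convexity assumption. Let $\Theta$ be a convex subset of a real vector space. The prior is \emph{log-concave} if $w_0(C) \ge w_0(A)^{1-t} w_0(B)^t$ whenever $0<t<1$ and $A,B,C$ are measurable convex sets with $(1-t)A + tB \subseteq C$. This holds for log-concave densities on $\bR^d$ and for Gaussian measures on separable Banach spaces \citep{prekopa73,borell74}. Set $g_\kappa(z) := (z^\kappa-1)/\kappa$ and $g_0(z) := \log z$.

\begin{defn}[$\kappa$-concave mixture]
Let $\kappa \le 1$. A mixture is \emph{$\kappa$-concave} if its prior is log-concave and, for each $x$, the set $\{\theta : \rho^\theta(x) > 0\}$ is convex and $g_\kappa(\rho^\theta(x))$ is concave on it. A $0$-concave mixture is called \emph{log-concave}.
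\end{defn}

The condition weakens as $\kappa$ decreases. It concerns the parameter only, so $\cX$ needs no geometry. The following mixtures are log-concave:
\begin{enumerate}
\item Log-linear models $\rho^\theta(x) \propto \nu(x) e^{\langle \theta, \phi(x)\rangle}$, with arbitrary features and any log-concave prior.
\item Dirichlet estimators with any positive parameters $a_x$. In logit coordinates the prior density is proportional to $\prod_x \rho^\theta(x)^{a_x}$, which is log-concave.
\item Directed graphical and autoregressive models whose factors are of the two kinds above, with a jointly log-concave prior. Factors may share parameters.
\item Products of $k$ factors that are affine in $\theta$, with a log-concave prior. These are $1/k$-concave because the geometric mean is concave. The case $k=1$ includes convex combinations of fixed density models.
\end{enumerate}
Models that average over structures, such as the CTS model used by Bellemare et al., are not covered. Neither are deep networks with trained hidden layers.

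\section{The Two-Way Connection to Intrinsic Motivation}\label{sec:main}

We now show that the width of a log-concave mixture controls its information gain from both sides. All proofs are in the appendix. We write $\psi := \Gamma'/\Gamma$ for the digamma function.

\begin{thm}\label{thm:main}
Let $\xi$ be a log-concave mixture. For every sequence $\xn$ and state $x$, with $b = b_n(x)$,
\begin{equation}\label{eq:main}
b - \log(1+b) \le \IG_n(x) \le \PG_n(x) = -\log(1-b^2).
\end{equation}
If $\xi$ is $1/k$-concave for some real $k \ge 1$, then also
\begin{equation}\label{eq:additive}
\PG_n(x) - \IG_n(x) \le C_k := \log\frac{\Gamma(2k+1)}{\Gamma(k+1)} - k\psi(k+1) \le (2\log 2 - 1)k.
\end{equation}
\end{thm}

The upper bound in \eqref{eq:main} is that of Bellemare et al. It is at most $\log(1+1/\hN_n(x))$, which gives the rest of \eqref{eq:source}. The lower bound is our contribution. As $b \to 0$ the two sides behave as $b^2/2$ and $b^2$. For all $b \le 1$ we have $b - \log(1+b) = b^2\int_0^1 t(1+bt)^{-1}dt \ge (1-\log 2)b^2$, while $b^2 \ge 1-e^{-\IG_n(x)}$. Therefore
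\begin{equation}\label{eq:equiv}
0.63\,\min\{\IG_n(x),1\} \le \frac{1-\xi_n(x)}{\hN_n(x)+1} \le 3.26\,\min\{\IG_n(x),1\}.
\end{equation}
For very novel states, \eqref{eq:additive} takes over. With affine models, for instance, the prediction gain is always within $C_1 < 0.271$ nats of the information gain.

We next ask for everything that the pair $(\hN_n(x), \hn)$ can tell us. This pair carries the same information as $(p,p') = (\xi_n(x), \xi'_n(x))$. For $\alpha,\lambda>0$, let $Z_{\alpha,\lambda}$ be the random variable in $[0,1]$ with
\begin{equation}\label{eq:extremal}
\Pr(Z_{\alpha,\lambda} > z) = \min\big\{1,\, e^{-\alpha - \lambda g_\kappa(z)}\big\}, \qquad 0<z<1.
\end{equation}
For $\kappa=0$ this is a Pareto variable capped at one.

\begin{thm}\label{thm:range}
Let $0 \le \kappa \le 1$ and $0<p<p'<1$. Exactly one pair $(\alpha,\lambda)$ satisfies $\E Z_{\alpha,\lambda} = p$ and $\E Z_{\alpha,\lambda}^2 = pp'$. For this pair, let
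\begin{equation*}
J_\kappa(p,p') := \E\Big[\frac{Z_{\alpha,\lambda}}{p}\log\frac{Z_{\alpha,\lambda}}{p}\Big].
\end{equation*}
Over all $\kappa$-concave mixtures, sequences and states with $\xi_n(x) = p$ and $\xi'_n(x) = p'$, the set of values taken by $\IG_n(x)$ is exactly
\begin{equation*}
\big[\, J_\kappa(p,p'),\ \log(p'/p) \,\big].
\end{equation*}
Moreover, for each $b \in (0,1)$ there are log-concave mixtures along which $b_0(x) \to b$ and $\IG_0(x) \to b-\log(1+b)$, and the constant $C_k$ in \eqref{eq:additive} cannot be lowered.
\end{thm}

Letting $b \to 1$ reveals a threshold. Within log-concave mixtures, any fixed bound on the information gain below $1-\log 2$ bounds the prediction gain. No bound above $1-\log 2$ does.

Log-concavity is also a threshold in $\kappa$. For $\kappa>0$ the two gains differ by a bounded amount, and for $\kappa=0$ they are comparable once capped. For $\kappa<0$ no converse survives.

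\begin{prop}\label{prop:negative}
For every $\kappa<0$ there is a sequence of $\kappa$-concave mixtures over two states along which $\hN_0(x) \to 0$, $\PG_0(x) \to \infty$ and $\IG_0(x) \to 0$.
\end{prop}

The converse does tolerate bounded departures from its assumptions, including multimodal priors.

\begin{cor}\label{cor:robust}
\textnormal{(a)} Multiply the prior of a log-concave mixture by a measurable function with values in $[1,M]$, and renormalize. The new mixture satisfies $\IG_n(x) \ge (1-\log 2)\, b_n(x)^2/M^2$.

\textnormal{(b)} Let the prior be log-concave and the models adaptive. Suppose every prediction $\rho^\theta(x\,;\,\xn)$ is log-concave in $\theta$ and every model has prediction gain in $[0,\eta]$. Then $\IG_n(x) \ge s - \log(1+s)$, where $s := (1-e^{-\max\{\PG_n(x)-\eta,\,0\}})^{1/2}$.
\end{cor}

\section{Cumulative Analysis}

Tabular analyses rely on the fact that count-based bonuses cannot stay large along a trajectory. By \eqref{eq:equiv} and the Cauchy--Schwarz inequality, a log-concave mixture has a similar property on every sequence:
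\begin{equation*}
\sum_{n<T} b_n(x_{n+1}) \le 1.81\, \Big(T \sum_{n<T} \IG_n(x_{n+1})\Big)^{1/2}.
\end{equation*}
One might hope that this holds for all mixtures, at least on average, because an isolated model is eventually either confirmed or refuted. The next theorem shows that it does not, and identifies the quantity that replaces information.

\begin{thm}\label{thm:cumulative}
Let $(w_i)$ be a prior on a countable set, and let $S := \sum_i \sqrt{w_i} \in [1,\infty]$. Then
\begin{equation*}
\frac{S-1}{230} \le \sup\, \E \sum_{n=0}^\infty b_n(x_{n+1})^2 \le \sup\, \E \sum_{n=0}^\infty \PG_n(x_{n+1}) \le 10\,(S-1).
\end{equation*}
The suprema range over countable state spaces and families $(\rho^i)$, and the sequence is drawn from the mixture.
\end{thm}

By the chain rule, the expected total information gain is at most $\sum_i w_i \log(1/w_i)$. A uniform prior over $M$ models thus permits total prediction gain of order $\sqrt M$, against at most $\log M$ nats of information. For $w_i \propto i^{-2}$ the first total is unbounded and the second is bounded. Outside log-concave mixtures, the first inequality in \eqref{eq:source} can therefore be exponentially loose even over a lifetime.

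\section{Exploration in Linear Mixture MDPs}\label{sec:mdp}

Consider an MDP with finite state and action sets $\cS$ and $\cA$, where $|\cA| \ge 2$, and a known reward function $R$ with values in $[0,1]$. The agent plays $K$ episodes of $H$ steps from a fixed start state. The transition probabilities $P^\theta(y \mid s,a)$ are affine in $\theta \in \Theta \subseteq \bR^d$, as in \citet{ayoub20}, and $\theta$ is drawn from a known log-concave density.

We derive pseudo-counts from a density model over transitions:
\begin{equation*}
\cX := \cS \times \cA \times \cS, \qquad \rho^\theta(s,a,y) := \frac{P^\theta(y \mid s,a)}{|\cS||\cA|}.
\end{equation*}
At the start of an episode, having seen $n$ transitions, the agent forms the posterior mean $\bar P$ of $P^\theta$ and a bonus $R^+_n$. In the manner of MBIE-EB \citep{strehl08}, it sets $V_{H+1} := 0$ and acts greedily with respect to
\begin{align*}
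Q_h(s,a) &:= R(s,a) + \sum_y \bar P(y \mid s,a)\big[\beta R^+_n(s,a,y) + V_{h+1}(y)\big], \\
V_h(s) &:= \min\big\{H, \max_a Q_h(s,a)\big\}.
\end{align*}
Its \emph{Bayesian regret} is the expected total reward it loses relative to the optimal policy for $\theta$.

\begin{thm}\label{thm:regret}
Let $\beta = 2H\log(e|\cX|K)$. Let the bonus be either $R^+_n(x) = (\hN_n(x)+\varepsilon)^{-1/2}$ with $0 \le \varepsilon \le 1$, or $R^+_n(x) = 2\,\IG_n(x)^{1/2}$. Then the Bayesian regret is at most
\begin{equation*}
H + 24\,\beta H \sqrt{K\big(d\log(KH+1)+1\big)}.
\end{equation*}
\end{thm}

The choice $\varepsilon = 0.01$ is the form of bonus used by Bellemare et al. The bound is $\tilde O(H^2\sqrt{dK})$, and the number of states enters only through a logarithm. It falls short of their aim in one respect: a density model over transitions contains a forward model, which they wished to avoid.

\section{Related Work}

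Pseudo-counts were extended to neural density models by \citet{ostrovski17} and to feature spaces by \citet{martin17}. \citet{taiga18} obtained PAC guarantees by assuming that the density model tracks the visit counts of a state abstraction. \citet{elmoznino26} showed that a range of rewards built from predictions cannot identify information gain in general environments. Theorem~\ref{thm:range} gives the exact extent to which two predictions identify it under a shape constraint.

The prediction gain of a mixture of fixed models is the R\'enyi divergence of order two between successive posteriors. Joint ranges of divergences without shape constraints are described by \citet{harremoes11}, and reverse inequalities under bounded likelihood ratios by \citet{sason16}. Nearest to Theorem~\ref{thm:main} is the work of \citet{fernandez25}. They prove $D_t \le (t/s) D_s$ for $0<s<t$ when the reference measure is Gaussian and the density ratio is log-concave. This gives $\PG_n \le 2\,\IG_n$ when $w_n$ is Gaussian, which is stronger than our bound in that case. By Theorem~\ref{thm:range}, no linear inequality of this kind extends to all log-concave posteriors. Theorem~\ref{thm:main} is its sharp replacement, and Lemma~\ref{lem:renyi} treats other orders.

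Our main tool, comparing two tail functions that cross twice, is classical \citep{karlin63} and is also used by Fern\'andez-Unzueta et al. The extremal role of the exponential law among distributions with log-concave tails goes back to \citet{barlow63}. Given Lemma~\ref{lem:tail}, the additive bound \eqref{eq:additive} can also be read off their moment inequalities. The function $b-\log(1+b)$ is familiar from self-concordance, which \citet{bubeck15} established for the log-Laplace transform of a convex body. That setting corresponds to log-likelihoods linear in $\theta$. Corollary~\ref{cor:robust}(a) uses the perturbation argument of \citet{holley87}, and the square-root potential behind Theorem~\ref{thm:cumulative} is known from adversarial bandits \citep{audibert09}.

Bonuses based on posterior variance or information were analyzed by \citet{sorg10} and \citet{lu19}. Recently, \citet{kandemir26} proved frequentist regret bounds for the square root of information gain with tabular Dirichlet models. Our proof of Theorem~\ref{thm:regret} follows the usual optimistic template \citep{azar17} and borrows a shrinking argument from \citet{blum99}. What is new there is that the pseudo-count bonus suffices; we do not claim that the rate is optimal.

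\section{Future Directions}

For log-concave mixtures, the pseudo-count bonus and the square root of information gain agree up to constants, in the sense of \eqref{eq:equiv}. Three questions remain open.

\medskip\noindent\textbf{Mixtures over structures.} A context tree model is a discrete mixture of log-concave mixtures. We do not know whether Theorems~\ref{thm:main} and~\ref{thm:cumulative} can be combined to bound its total bonus.

\medskip\noindent\textbf{Density models over states alone.} A version of Theorem~\ref{thm:regret} without a forward model would need an assumption tying the density model to the dynamics.

\medskip\noindent\textbf{Approximate inference.} Our results concern exact Bayesian updates. It would be useful to know how much of \eqref{eq:equiv} remains when the recoding probability comes from a single gradient step.

\appendix

\section{The Two-Way Connection to Intrinsic Motivation}

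Fix $\xn$ and $x$, and let $Z := \rho^\theta(x)$ with $\theta \sim w_n$. Write $p = \xi_n(x)$, $p' = \xi'_n(x)$ and $b = b_n(x)$. Bayes' rule gives $dw'_n/dw_n = Z/p$, so
\begin{equation}\label{eq:moments}
\E Z = p, \qquad \E Z^2 = pp', \qquad b^2 = \frac{\Var Z}{\E Z^2}, \qquad \IG_n(x) = \E\Big[\frac Zp \log \frac Zp\Big].
\end{equation}
The width and both gains are unchanged when $Z$ is multiplied by a positive constant. Let $G(z) := \Pr(Z>z)$. By Fubini's theorem, for $t>0$,
\begin{equation}\label{eq:fubini}
\E Z^t = \int_0^\infty t z^{t-1} G(z)\,dz, \qquad \E[Z\log Z] = \int_0^\infty (1+\log z)\, G(z)\,dz.
\end{equation}
Throughout, $\tau$ denotes a standard exponential variable. Our first lemma removes the dimension from the problem.

\begin{lem}\label{lem:tail}
If $\xi$ is $\kappa$-concave with $0 \le \kappa \le 1$, then $\log G(z) \in [-\infty,0]$ is a concave function of $g_\kappa(z)$ for $z>0$.
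\end{lem}
\begin{proof}
Since $\kappa \ge 0$, the likelihood $L(\theta) := \prod_{i \le n} \rho^\theta(x_i)$ is log-concave. For $v = (u,y) \in \bR^2$, define
\begin{equation*}
A(v) := \{\theta : L(\theta) > e^u,\ \rho^\theta(x) > 0,\ g_\kappa(\rho^\theta(x)) > y\}.
\end{equation*}
Concavity gives $(1-t)A(v_0) + tA(v_1) \subseteq A((1-t)v_0 + tv_1)$. In particular each $A(v)$ is convex. As the prior is log-concave, $e^u w_0(A(u,y))$ is a log-concave function of $(u,y)$. Integrating out a variable preserves log-concavity \citep{prekopa73}, so
\begin{equation*}
y \mapsto \int_\bR e^u w_0(A(u,y))\,du = \int L(\theta)\, \mathbb{I}\{\rho^\theta(x)>0,\ g_\kappa(\rho^\theta(x)) > y\}\, w_0(d\theta)
\end{equation*}
is log-concave. At $y = g_\kappa(z)$ this function equals $G(z)\int L\,dw_0$.
\end{proof}

\begin{lem}\label{lem:cross}
Let $G$ be the tail function of a variable in $[0,1]$, with $\log G(z)$ concave in $g_\kappa(z)$. Let $G_* : (0,\infty) \to [0,\infty)$ agree on $(0,1)$ with either $e^{\ell(g_\kappa(z))}$ or $\min\{1, e^{\ell(g_\kappa(z))}\}$, where $\ell$ is affine. Suppose that $D := G-G_*$ satisfies $\int_0^\infty D(z)\,dz = \int_0^\infty zD(z)\,dz = 0$. Then
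\begin{equation*}
\int_0^\infty \varphi(z) D(z)\,dz \ge 0
\end{equation*}
for every concave $\varphi$ on $(0,\infty)$ such that $\varphi D$ is integrable. If $\varphi$ is strictly concave, equality implies $D=0$ almost everywhere.
\end{lem}
\begin{proof}
Since $G \le 1$ and $G$ vanishes on $[1,\infty)$, in both cases
\begin{equation*}
\{D>0\} = \{z \in (0,1) : \log G(z) - \ell(g_\kappa(z)) > 0\}.
\end{equation*}
This set is an interval, by concavity and because $g_\kappa$ is increasing. If it has measure zero, then $\int D = 0$ forces $D=0$ almost everywhere. Otherwise let $z_1<z_2$ be its endpoints. We have $z_1>0$, as otherwise $\int (z_2-z)D(z)\,dz$ would be positive.

Let $\chi$ be the affine function equal to $\varphi$ at $z_1$ and $z_2$. Then $\varphi-\chi$ is nonnegative on $[z_1,z_2]$ and nonpositive elsewhere. Hence $\int \varphi D = \int(\varphi-\chi)D \ge 0$. If $\varphi$ is strictly concave, the last integrand is positive on $(z_1,z_2)$.
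\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main})]
Jensen's inequality under $w'_n$ gives $\IG_n(x) \le \log \E (Z/p)^2 = \PG_n(x)$. If $b=0$ then $Z$ is constant and both gains vanish, so assume $0<b<1$.

Put $\lambda := 1+1/b > 2$, $a := p/(1+b)$ and $Z_* := ae^{\tau/\lambda}$. The tail of $Z_*$ is $G_*(z) = \min\{1,(a/z)^\lambda\}$, and
\begin{equation}\label{eq:pareto}
\E (Z_*/p)^t = (1+b)^{-t}\frac{\lambda}{\lambda-t} = \frac{(1+b)^{1-t}}{1-(t-1)b}, \qquad t<\lambda.
\end{equation}
This equals $1$ at $t=1$ and $(1-b^2)^{-1} = p'/p$ at $t=2$. So $Z$ and $Z_*$ have the same first two moments. By Lemma~\ref{lem:tail} and \eqref{eq:fubini}, we may apply Lemma~\ref{lem:cross} with $\kappa=0$ and $\varphi(z) = 1+\log z$. It gives $\E[Z\log Z] \ge \E[Z_*\log Z_*]$. Differentiating \eqref{eq:pareto} at $t=1$, we conclude that
\begin{equation*}
\IG_n(x) \ge \E\Big[\frac{Z_*}{p}\log\frac{Z_*}{p}\Big] = b-\log(1+b).
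\end{equation*}

For \eqref{eq:additive}, take $\kappa = 1/k$ and $G_*(z) := q\,e^{-(z/c)^{\kappa}}$ with $q,c>0$. Here $q$ may exceed one. Then
\begin{equation*}
m(t) := \int_0^\infty tz^{t-1}G_*(z)\,dz = q\,c^t\,\Gamma(kt+1).
\end{equation*}
Choose $c$ so that $m(2)/m(1) = p'$, and then $q$ so that $m(1) = p$. Lemma~\ref{lem:cross} gives $\E[Z\log Z] \ge m'(1)$, whence
\begin{equation*}
\PG_n(x) - \IG_n(x) = \log p' - \frac{\E[Z\log Z]}{p} \le \log\frac{m(2)}{m(1)} - \frac{m'(1)}{m(1)} = C_k.
\end{equation*}
Finally, Taylor's formula for $\log\Gamma(kt+1)$ and the bound $\psi'(u+1) = \sum_{j\ge1}(u+j)^{-2} \le 1/u$ give
\begin{equation*}
C_k = \int_1^2 (2-t)\,k^2\psi'(kt+1)\,dt \le k\int_1^2 \frac{2-t}{t}\,dt = (2\log 2-1)k. \qedhere
\end{equation*}
\end{proof}

The same comparison bounds the R\'enyi divergence $D_t := (t-1)^{-1}\log\E(Z/p)^t$ of $w'_n$ from $w_n$.

\begin{lem}\label{lem:renyi}
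Let $\xi$ be log-concave, $0<t<1+1/b$ and $t \ne 1$. If $t \le 2$ then
\begin{equation*}
D_t \ge -\log(1+b) - \frac{\log(1-(t-1)b)}{t-1},
\end{equation*}
and if $t \ge 2$ the reverse inequality holds. In particular, $\Var\sqrt Z \ge pb^2/9$.
\end{lem}
\begin{proof}
The case $b=0$ is trivial. The function $z^{t-1}/(t-1)$ has second derivative $(t-2)z^{t-3}$. By Lemma~\ref{lem:cross}, the quantity $(\E Z^t - \E Z_*^t)/(t-1)$ is therefore nonnegative for $t \le 2$ and nonpositive for $t \ge 2$. It has the same sign as $(t-1)^{-1}\log(\E Z^t/\E Z_*^t)$, so the first claim follows from \eqref{eq:pareto}. At $t=1/2$ it reads $(\E\sqrt Z)^2 \le 4p(1+b)/(2+b)^2$. Hence $\Var\sqrt Z \ge pb^2/(2+b)^2 \ge pb^2/9$.
\end{proof}

\subsection{The Exact Range}

\begin{proof}[Proof (Theorem \ref{thm:range})]
\emph{Each $Z_{\alpha,\lambda}$ comes from a mixture.} Let $F(\theta) := \min\{1,e^\theta\}$ if $\kappa=0$, and $F(\theta) := \min\{1,(1+\kappa\theta)_+^{1/\kappa}\}$ otherwise. Take as prior the law of $\theta = (\tau-\alpha)/\lambda$, which is log-concave. Then $F(\theta)$ has the tail \eqref{eq:extremal}. On $\{F>0\}$, the function $g_\kappa(F(\theta)) = \min\{\theta,0\}$ is concave. On $\{F<1\} = (-\infty,0)$, the function $F$ is convex, so $1-F$ and $g_\kappa(1-F)$ are concave. For $0<c\le1$, the three-state family
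\begin{equation}\label{eq:three}
\rho^\theta := \big(cF(\theta),\ c(1-F(\theta)),\ 1-c\big)
\end{equation}
therefore defines a $\kappa$-concave mixture. With $n=0$ and $x$ the first state, $Z$ has the law of $cZ_{\alpha,\lambda}$.

\emph{Existence.} The mean of $Z_{\alpha,\lambda}$ is continuous in $(\alpha,\lambda)$. By \eqref{eq:extremal}, it decreases strictly from $1$ to $0$ as $\alpha$ runs over $(0,\infty)$. So it equals $p$ at a unique $\alpha(\lambda)$, which is continuous in $\lambda$. Write $Y_\lambda := Z_{\alpha(\lambda),\lambda}$.

Since $F$ is $1$-Lipschitz, $\Var Y_\lambda \le \lambda^{-2}$, and $\E Y_\lambda^2 \to p^2$ as $\lambda \to \infty$. Since the density of $\theta$ is at most $\lambda$, we have $\Pr(\delta<Y_\lambda<1) \le \lambda|g_\kappa(\delta)|$ for each $\delta \in (0,1)$. As $\lambda \to 0$ this gives $\E[Y_\lambda(1-Y_\lambda)] \to 0$, that is, $\E Y_\lambda^2 \to p$. Because $p^2<pp'<p$, some $\lambda$ has $\E Y_\lambda^2 = pp'$.

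\emph{Uniqueness.} Suppose two pairs give the same two moments. Lemma~\ref{lem:cross} applies to their tails in both orders, with $\varphi = \log$. So equality holds, and the tails agree almost everywhere. Just below $z=1$ the tail is $e^{-\alpha-\lambda g_\kappa(z)}$, which determines $(\alpha,\lambda)$.

\emph{The bounds.} Take any $\kappa$-concave mixture with $\xi_n(x) = p$ and $\xi'_n(x) = p'$. Apply Lemma~\ref{lem:cross} with $G_*$ the tail of $Z_{\alpha,\lambda}$ and $\varphi(z) = 1+\log z$. This gives $\IG_n(x) \ge J_\kappa(p,p')$. The upper bound is part of Theorem~\ref{thm:main}.

\emph{Every value is attained.} We have shown that $(\alpha,\lambda) \mapsto (p,p')$ is a continuous bijection from $(0,\infty)^2$ onto $\{0<p<p'<1\}$. Its inverse is continuous by invariance of domain, so $J_\kappa$ is continuous by bounded convergence.

For $p'<c\le1$, use \eqref{eq:three} with the pair $(\alpha,\lambda)$ belonging to $(p/c,p'/c)$. This mixture has $\xi_0(x) = p$, $\xi'_0(x) = p'$ and $\IG_0(x) = J_\kappa(p/c,p'/c)$. As $c \downarrow p'$, the variable $Y := Z_{\alpha,\lambda}$ satisfies $\E[Y(1-Y)] = (p/c)(1-p'/c) \to 0$. Hence $\E[Y\log Y] \to 0$ and $\IG_0(x) \to \log(p'/p)$. By the intermediate value theorem, all of $[J_\kappa(p,p'),\log(p'/p))$ is attained.

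For the right endpoint, let $\theta$ be uniform on $[0,1]$. Set $\rho^\theta := (p',1-p',0)$ if $\theta \le p/p'$, and $\rho^\theta := (0,0,1)$ otherwise. Each coordinate is constant on an interval and zero elsewhere, so the mixture is $\kappa$-concave. Its first state has the required predictions and information gain $\log(p'/p)$.

\emph{Sharpness of Theorem \ref{thm:main}.} Let $0<a<1$. The variable $Z = \min\{1,ae^{\tau/\lambda}\}$ has the form \eqref{eq:extremal} with $\kappa=0$ and $\alpha = -\lambda\log a$. Fix $\lambda = 1+1/b$ and let $a \to 0$, so that $Z/a \uparrow e^{\tau/\lambda}$. By scale invariance, dominated convergence and \eqref{eq:pareto}, the width tends to $b$ and the information gain to $b-\log(1+b)$.

Likewise, $Z = \min\{1,a\tau^k\}$ has the form \eqref{eq:extremal} with $\kappa = 1/k$, $\alpha = a^{-\kappa}$ and $\lambda = \kappa\alpha$. As $a \to 0$ we have $Z/a \uparrow \tau^k$, whose $t$-th moment is $\Gamma(kt+1)$. Thus $\PG_0(x) - \IG_0(x) \to C_k$.
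\end{proof}

\subsection{Beyond Log-Concavity}

\begin{proof}[Proof (Proposition \ref{prop:negative})]
Let $k := -1/\kappa$, $m>0$ and $a := e^{-2m/3}$. Give $\theta$ the standard exponential prior, and let the two states have probabilities $Z$ and $1-Z$, where
\begin{equation*}
Z := \min\big\{1,\ a(1-\theta/m)_+^{-k}\big\}, \qquad 0^{-k} := \infty.
\end{equation*}
Then $g_\kappa(Z) = k\min\{0,\,1-a^{-1/k}(1-\theta/m)\}$ is concave in $\theta$. Also, $1-Z$ is concave on the interval where it is positive. So the mixture is $\kappa$-concave.

Let $Y := Z/a \ge 1$ and $m \to \infty$, so that $Y \to 1$ pointwise. If $\theta \le 0.9m$ then $Y \le 10^k$, and otherwise $Y \le e^{2m/3} \le e^{3\theta/4}$. Dominated convergence gives $\E Y \to 1$ and $\E[Y\log Y] \to 0$, hence $\IG_0(x) \to 0$. On the other hand, $\E Y^2 \ge a^{-2}\Pr(\theta \ge m) = e^{m/3}$. Therefore $\PG_0(x) \to \infty$ and $\hN_0(x) \le (e^{\PG_0(x)}-1)^{-1} \to 0$.
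\end{proof}

\begin{proof}[Proof (Corollary \ref{cor:robust})]
(a) By \eqref{eq:moments},
\begin{equation*}
\IG_n(x) = \inf_{c>0}\frac{\int (Z\log(Z/c) - Z + c)\,dw_n}{\int Z\,dw_n}, \qquad b_n(x)^2 = \inf_{c>0}\frac{\int (Z-c)^2\,dw_n}{\int Z^2\,dw_n}.
\end{equation*}
All four integrands are nonnegative, and neither ratio depends on the normalization of $w_n$. The perturbation multiplies the unnormalized posterior by a function with values in $[1,M]$. It therefore changes each quantity by a factor in $[1/M,M]$. The claim follows from $\IG_n(x) \ge (1-\log 2)b_n(x)^2$ for the original mixture.

(b) Let $Z := \rho^\theta(x\,;\,\xn)$ and $Z' := \rho^\theta(x\,;\,\xn x)$. The likelihood of $\xn$ is still log-concave, so the proofs of Lemma~\ref{lem:tail} and of the lower bound in \eqref{eq:main} apply to $Z$. They give $\IG_n(x) \ge r - \log(1+r)$, where $r^2 := 1-(\E Z)^2/\E Z^2$. Now $\xi_n(x)\xi'_n(x) = \E[ZZ'] \le e^\eta\,\E Z^2$, so $r \ge s$. The function $r-\log(1+r)$ is increasing on $[0,\infty)$.
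\end{proof}

\section{Cumulative Analysis}

\begin{proof}[Proof (Theorem \ref{thm:cumulative})]
We discard models of weight zero. The middle inequality holds because $b_n^2 = 1-e^{-\PG_n} \le \PG_n$.

\emph{Upper bound.} Assume $S<\infty$. Let $(v_i)$ be the posterior after $\xn$, restricted to its support, and let $\Phi_n := \sum_i\sqrt{v_i} \ge 1$. Define
\begin{equation*}
z_i := \frac{\rho^i(x_{n+1})}{\xi_n(x_{n+1})}, \qquad u_i := \sqrt{z_i}-1, \qquad \Delta := \sum_i \sqrt{v_i}\,u_i^2.
\end{equation*}
We have $\E[z_i \mid \xn] = 1$ and $\Phi_{n+1} = \sum_i\sqrt{v_iz_i}$. Hence $\E[\Delta \mid \xn] = 2\Phi_n - 2\E[\Phi_{n+1} \mid \xn]$. Since $z_i-1 = u_i^2+2u_i$, Minkowski's inequality gives
\begin{equation*}
\Big(\sum_i v_i(z_i-1)^2\Big)^{1/2} \le \Big(\sum_i v_iu_i^4\Big)^{1/2} + 2\Big(\sum_i v_iu_i^2\Big)^{1/2} \le \Delta + 2\sqrt\Delta.
\end{equation*}
Using $4\Delta^{3/2} \le \Delta + 4\Delta^2$, we obtain
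\begin{equation*}
e^{\PG_n(x_{n+1})} = 1+\sum_i v_i(z_i-1)^2 \le 1+5\Delta+5\Delta^2 \le e^{5\Delta}.
\end{equation*}
Thus $\E\,\PG_n(x_{n+1}) \le 10(\E\Phi_n - \E\Phi_{n+1})$. The sum over $n$ telescopes to at most $10(S-1)$.

\emph{Lower bound.} With one model there is nothing to prove. Otherwise let $I$ be a finite nonempty set of indices that omits an index of largest weight, so that $w_j \le 1/2$ on $I$. Put $S_I := \sum_{j\in I}\sqrt{w_j}$ and $M := \lceil S_I\rceil$. The states are the model indices and one extra state $\bot$. Let $q$ be the distribution with $q(j) = \sqrt{w_j}/M$ for $j \in I$ and its remaining mass on $\bot$. Define
\begin{equation*}
\rho^i(x) := \frac{Mq(x) + \mathbb{I}\{x=i\}}{M+1}.
\end{equation*}
Fix $n<M$, and write $\Pr_q$ and $\E_q$ for i.i.d.\ sampling from $q$. Since $(M/(M+1))^M \ge 1/e$, the mixture gives each sequence $x_{1:n+1}$ at least $1/e$ times its probability under $q$.

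Let $\xn$ lie in the support of $q$, and let $N_n(i)$ count the occurrences of $i$ in it. The posterior weight of model $i$ is $w_i(1+w_i^{-1/2})^{N_n(i)}/W$, where $W \ge 1$ is the normalizing sum. Moreover, $\E_q W \le (1+1/M)^n \le e$.

For $j \in I$, let $A_j$ be the event $N_n(j)=0$. On $A_j$, model $j$ has posterior weight $v = w_j/W \le 1/2$. Under the posterior over $i$, the quantity $(M+1)\rho^i(j)$ is $\sqrt{w_j}$ plus a Bernoulli variable of mean $v$. By \eqref{eq:moments},
\begin{equation*}
b_n(j)^2 = \frac{v(1-v)}{w_j + 2v\sqrt{w_j} + v} = \frac{1-v}{W+2\sqrt{w_j}+1} \ge \frac{1}{2(W+3)} \qquad \text{on } A_j.
\end{equation*}
As $q(j) \le 1/M$ and $n \le M-1$, we have $\Pr_q(A_j) \ge 1/e$. The Cauchy--Schwarz inequality then gives
\begin{equation*}
\E_q\, b_n(j)^2 \ge \frac{\Pr_q(A_j)^2}{2\,\E_q[W+3]} \ge \frac{1}{2e^2(e+3)}.
\end{equation*}
Returning to the mixture,
\begin{equation*}
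\E\sum_{n<M} b_n(x_{n+1})^2 \ge \frac1e \sum_{n<M}\sum_{j\in I} q(j)\,\E_q\, b_n(j)^2 \ge \frac{S_I}{2e^3(e+3)} \ge \frac{S_I}{230}.
\end{equation*}
The supremum of $S_I$ over $I$ is $S - \max_i\sqrt{w_i} \ge S-1$.
\end{proof}

\section{Exploration in Linear Mixture MDPs}

The agent's actions depend on $\theta$ only through past transitions, so $w_n$ is the conditional law of $\theta$ given the first $n$ transitions. Transitions with $\xi_n(x)=0$ have probability zero under almost every $\theta$, and we omit them from all sums. Let $T := KH$.

\begin{lem}\label{lem:info}
In the setting of Section~\ref{sec:mdp}, $\E\sum_{n<T}\IG_n(x_{n+1}) \le d\log(T+1)+1$.
\end{lem}
\begin{proof}
Let $f$ be the prior density and $L(\theta) := \prod_{i\le T}\rho^\theta(x_i)$. By the chain rule, the left-hand side equals $\E\log(L(\theta)/\int Lf)$. Put $t := 1/(T+1)$. For $\theta'$ with $f(\theta')>0$, the point $\zeta := (1-t)\theta+t\theta'$ satisfies $L(\zeta) \ge (1-t)^TL(\theta) \ge L(\theta)/e$, because the models are affine and nonnegative. It also satisfies $f(\zeta) \ge f(\theta)^{1-t}f(\theta')^t$. Changing variables from $\zeta$ to $\theta'$,
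\begin{equation*}
\int Lf \ge \frac{t^d L(\theta)}{e}\ \E_{\theta'\sim f}\Big[\big(f(\theta)/f(\theta')\big)^{1-t}\Big].
\end{equation*}
By Jensen's inequality, the expected logarithm of the last factor is at least $(1-t)\E[\log f(\theta) - \log f(\theta')]$. This is zero, since a log-concave density has finite entropy.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:regret})]
Fix an episode that starts after $n$ transitions. The variable $Z = \rho^\theta(x)$ is an affine image of a log-concave posterior, so it is constant or has a log-concave density. We use two facts about such variables. First, $\E Z^2 \le 2(\E Z)^2$ when $Z \ge 0$ \citep{barlow63}. Second, $\Pr(Z > \E Z + t\sqrt{\Var Z}) \le e^{1-t}$ for $t>1$ \citep{lovasz07}.

\emph{The bonus is comparable to the width.} The first fact gives $p' \le 2p$, and $|\cA| \ge 2$ gives $p' \le 1/2$. By \eqref{eq:count}, \eqref{eq:width} and Theorem~\ref{thm:main},
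\begin{equation*}
b^2 \le \frac{1}{\hN_n(x)+1} \le \frac{1}{\hN_n(x)} = \frac{p'b^2}{p(1-p')} \le 4b^2, \qquad \frac{b^2}{4} \le \IG_n(x) \le \frac{p'}{p}-1 \le 2b^2.
\end{equation*}
So both bonuses satisfy $b_n \le R^+_n \le 3b_n$.

\emph{Optimism.} For a pair $c = (s,a)$, let $B(c) := \sum_y \bar P(y \mid c)\,b_n(c,y)$. We have $\Var Z = pp'b^2 \le 2p^2b^2$. Apply the second fact with $t = \log(e|\cX|K)$, and take a union bound over $\cX$. With probability at least $1-1/K$,
\begin{equation*}
P^\theta(y \mid c) \le \bar P(y \mid c)\big(1+2t\,b_n(c,y)\big) \qquad \text{for all } (c,y).
\end{equation*}
On this event, the total variation distance between $P^\theta(\cdot \mid c)$ and $\bar P(\cdot \mid c)$ is at most $2tB(c)$. As $0 \le V_{h+1} \le H$, the two expectations of $V_{h+1}$ differ by at most $\beta B(c)$. Hence
\begin{equation*}
0 \le Q_h(c) - R(c) - \sum_y P^\theta(y \mid c)V_{h+1}(y) \le 4\beta B(c).
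\end{equation*}
By backward induction, the left inequality shows that $V_h$ dominates the optimal value function. The right inequality shows that $V_1$ exceeds the value of the agent's policy by at most $4\beta\,\E[\sum_h B(c_h) \mid \theta,\xn]$, where $c_h$ is the pair visited at step $h$. The expected regret of the episode is therefore at most
\begin{equation}\label{eq:episode}
H/K + 4\beta\sum_{h=1}^H \E B(c_h).
\end{equation}

\emph{From widths to information.} For a distribution $v$ over $\Theta$, define
\begin{equation*}
U(v,c) := \sum_y \Var_{\theta\sim v}\sqrt{P^\theta(y \mid c)} = \E_{(\theta,\theta')\sim v\otimes v}\ \frac12\sum_y\Big(\sqrt{P^\theta(y \mid c)} - \sqrt{P^{\theta'}(y \mid c)}\Big)^2.
\end{equation*}
The last integrand lies in $[0,1]$. Jensen's inequality and Lemma~\ref{lem:renyi} give $B(c)^2 \le 9\,U(w_n,c)$.

Let $v_h := w_{n+h-1}$ be the posterior just before step $h$. Recall that $\int(\sqrt{d\mu}-\sqrt{d\nu})^2 \le \KL(\mu\,\|\,\nu)$ for probability measures $\mu$ and $\nu$. Applying $r \le 2r' + 2(\sqrt r-\sqrt{r'})^2$ to the densities of $w_n\otimes w_n$ and $v_h\otimes v_h$ yields, for every $c$,
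\begin{equation*}
U(w_n,c) \le 2\,U(v_h,c) + 4\,\KL(v_h\,\|\,w_n).
\end{equation*}
Let $\bar P_h$ be the mean of $P^\theta$ under $v_h$. A variance is at most the mean squared deviation from any constant, here $\bar P_h(y \mid c_h)^{1/2}$. Therefore
\begin{equation*}
U(v_h,c_h) \le \E_{\theta\sim v_h}\KL\big(P^\theta(\cdot \mid c_h)\,\|\,\bar P_h(\cdot \mid c_h)\big).
\end{equation*}
The right-hand side is the conditional expectation of the information gain at step $h$. By the chain rule, $\E\,\KL(v_h\,\|\,w_n)$ is the sum of the expected information gains at steps $1,\dots,h-1$. Writing $I_m$ for the expected total information gain of the present episode $m$, we conclude that $\E B(c_h)^2 \le 36 I_m$.

Thus \eqref{eq:episode} is at most $H/K + 24\beta H\sqrt{I_m}$. Summing over episodes and applying the Cauchy--Schwarz inequality bounds the regret by $H + 24\beta H(K\sum_m I_m)^{1/2}$. Lemma~\ref{lem:info} completes the proof.
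\end{proof}

\end{document}
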